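# Robust and Sample-Optimal Log-Concave Density Estimation with the Trimmed Tent Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-concave densities are a standard nonparametric model for multivariate data. In dimension $d\ge2$, however, the estimators known to be both rate-optimal and robust rely on exhaustive search, while the efficiently computable maximum likelihood estimator can be ruined by one outlier. We introduce the Trimmed Tent estimator. It returns a log-concave density in time $C_d\,n^{O(1)}$, with an exponent independent of $d$. Suppose that the sampling distribution is at total variation distance $\mathrm{OPT}$ from the model and that an adversary replaces an $\varepsilon$ fraction of the sample. We prove that the total variation error is
$$O(d^2)\,(\mathrm{OPT}+\varepsilon)+O_d\big(n^{-2/(d+4)}\big).$$
For every fixed $d$ this is minimax optimal, with no logarithmic loss. Accuracy $\alpha$ thus requires $O_d(\alpha^{-(d+4)/2})$ samples, whereas earlier polynomial-time guarantees require about $\alpha^{-(d+1)}$ even on clean data. We also prove a robust Hellinger bound that is optimal up to logarithms for $d\ge3$.

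## 1 Introduction

A density on $\mathbb R^d$ is log-concave if its logarithm is concave. The class contains the Gaussian, logistic and Laplace laws and the uniform laws on convex bodies, and it is central to shape-constrained inference [22]. Its best-known estimator is the maximum likelihood estimator (MLE), whose logarithm is a piecewise affine "tent" over the data [12]. The MLE attains the minimax squared Hellinger rate $n^{-2/(d+1)}$ for $d\ge2$, up to logarithms [17, 18]. Axelrod et al. [4] showed that it can be computed in polynomial time.

These results leave two gaps. First, the MLE has the same mean as the sample, so a single distant observation can ruin it. Second, the total variation guarantee that follows from the Hellinger bound is about $n^{-1/(d+1)}$, while the minimax rate is $n^{-2/(d+4)}$ up to logarithms [18]. For $d=1$, efficient, robust and sample-optimal learners are known [2, 11, 13]. For $d\ge2$, Diakonikolas, Kane and Stewart [14] gave a robust estimator with sample complexity $\tilde O_d(\alpha^{-(d+5)/2})$ and left efficient computation open. No polynomial-time implementation is known for that estimator, for the total variation estimator of [18], or for $\rho$-estimators [7] on this class. The efficient histogram estimator of [15] needs $\tilde O_d(\alpha^{-(d+2)})$ samples, and its output is not log-concave. An efficient minimax estimator is known for the related problem of convex regression without outliers [19].

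In this paper we show that polynomial time, optimal sample complexity, robustness and a log-concave output can be achieved together. Our contributions are the following.

- We introduce the *Trimmed Tent* estimator. It alternates between fitting a mixture adapted to the geometry of the current estimate and restoring log-concavity by trimming weights.
- We prove a total variation oracle inequality with the exact rate $n^{-2/(d+4)}$. To our knowledge, no polynomial-time estimator was known to attain this exponent under contamination for any $d\ge2$, or even on clean data for any $d\ge3$.
- We prove a Hellinger oracle inequality for the same algorithm. Neither result requires knowledge of the contamination level.

## 2 Problem Setup and Robust Log-Concave Estimation

**Notation.** Let $d\ge2$, let $\mathcal F_d$ be the set of upper semicontinuous log-concave densities on $\mathbb R^d$, and let $\square=[-1,1]^d$. We identify densities with measures. We use the losses
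$$\|u-v\|_1=\int|u-v|,\qquad H^2(u,v)=\int(\sqrt u-\sqrt v)^2\le\|u-v\|_1,$$
computed with respect to any dominating measure. The constants $c_0,c_1,c_2,c_3$ are absolute. The constants $C,c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. We assume that $n$ exceeds a constant depending on $d$, since our bounds are trivial otherwise. Set
$$\delta=n^{-2/(d+4)},\quad s_1=\frac{\log^2n}{n},\quad s_2=\delta^{(d+1)/2},\quad L=\lceil\log^2n\rceil,\quad \tau=1/\lceil n^{3/(d+1)}\rceil .$$
Divide $\Omega=L\square$ into cubes of side $\tau$, and let $Z$ be the set of their centers.

**Setup.** The data arise as follows.

**(C-1)** $X_1,\dots,X_n$ are i.i.d. from an arbitrary distribution $P$ on $\mathbb R^d$.

**(C-2)** An adversary inspects them and replaces at most $\varepsilon n$ of them by arbitrary points. We observe the result $Y_1,\dots,Y_n$.

We write $P_n$ and $\widehat P$ for the empirical measures of the $X_i$ and the $Y_i$.

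### 2.1 The Trimmed Tent Estimator

The estimator has three components.

**Trimming.** Let $\ell(a,b)$ be $|a-b|$ or $(\sqrt a-\sqrt b)^2$, and let $D=\int\ell$ be the corresponding loss. The procedure $\mathrm{Trim}_D(p)$ turns a nonnegative function $p$ into a log-concave density.

Let $u_z$ be the average of $p$ over the cube centered at $z\in Z$. Let $t_1<\dots<t_J$ be the multiples of $\tau$ in $[-L,\log L]$, put $t_0=-\infty$, and define
$$\Delta_{z,i}=\ell(u_z,e^{t_i})-\ell(u_z,e^{t_{i-1}}),\qquad 1\le i\le J.$$
Give the point $(z,t_i)\in\mathbb R^{d+1}$ the weight $\tau^d|\Delta_{z,i}|$. Call it *inner* if $\Delta_{z,i}<0$ and *outer* if $\Delta_{z,i}>0$. A point is *live* while its weight is positive. The live inner points $(z_a,t_a)$ define a tent
$$\log v(x)=\max\Big\{\sum_a\lambda_at_a:\ \lambda\ge0,\ \sum_a\lambda_a=1,\ \sum_a\lambda_az_a=x\Big\},\tag{1}$$
with $v(x)=0$ if the program is infeasible.

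While some live outer point $(z,t)$ has $t\le\log v(z)$, take a basic optimal solution of (1) at $z$. It uses at most $d+1$ inner points. Among these points and $(z,t)$, find the smallest weight, subtract it from each of their weights, and update $v$. When no such outer point remains, return $v/\int v$. If $\tau^d\sum_zv(z)<2/3$, return instead the uniform density $g_0$ on $[0,1]^d$.

The weight updates are those of the Bar-Yehuda–Even covering algorithm [8], applied to violations of concavity.

**Charts.** For $g\in\mathcal F_d$ and $x$ in the interior of its support, define
$$M_g(x)=\{y:\ g(x+y)\ge g(x)/e,\ \ g(x-y)\ge g(x)/e\},\qquad m_g(x)=g(x)\operatorname{vol}M_g(x).$$
The symmetric convex body $M_g(x)$ is a functional version of a Macbeath region. Coverings by such regions are classical for convex bodies [1, 6].

The *atlas of $g$ at threshold $s$* is built by scanning the points $z\in Z$ in the interior of the support. For each, compute a matrix $A$ with
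$$A\square\subset\tfrac1{30}M_g(z)\subset2d\,A\square,\tag{2}$$
and a *mass* $\mu$ within a factor $2$ of $g(z)|\det A|$. Keep the *chart* $T(u)=z+Au$ if $\mu\ge s$ and $z\notin T_i(\square)$ for every chart $T_i$ kept earlier. We write $T_j,z_j,A_j,\mu_j$ for the charts kept and their data.

Fix a $C^2$ piecewise polynomial $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Define the cutoffs
$$\beta_j(x)=\prod_{l=1}^d\zeta\big((T_j^{-1}x)_l\big),\qquad\chi_j=\beta_j\prod_{i<j}(1-\beta_i).$$
Then $\sum_j\chi_j\le1$, with equality on $\bigcup_jT_j(2\square)$.

**Hats.** For an invertible affine map $T$, an integer $k\ge1$ and $\nu\in\mathbb Z^d$, let
$$b_{T,k,\nu}(x)=\prod_{l=1}^d\big(1-|k(T^{-1}x)_l-\nu_l|\big)_+,\qquad\bar b_{T,k,\nu}=b_{T,k,\nu}\Big/\int b_{T,k,\nu}.$$
The smoothing operator
$$S_{T,k}\,\pi=\sum_\nu\Big(\int b_{T,k,\nu}\,d\pi\Big)\bar b_{T,k,\nu}$$
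is positive and preserves total mass.

---

**Algorithm 1: Trimmed Tent estimator.** The integers $K$ and $\Lambda$ depend only on $d$.

1. *Choose coordinates.* Draw $L$ disjoint random groups of $d+1$ observations. Each affinely independent group defines an affine map from the standard simplex onto its convex hull. Call two such maps $U,U'$ *close* if all coefficients of $U^{-1}U'$ and its inverse are at most $K$ in absolute value. Pick a map $U$ that is close to more than $L/2$ of the maps, or the identity if there is none. Replace each $Y_i$ by $U^{-1}Y_i$.

2. *Learn the geometry.* Set $g=g_0$ and repeat the following $\lceil\log_2n\rceil$ times.

   (a) List the charts of the atlas of $g$ at threshold $s_1$, together with the identity map, which is given mass $1$. For each listed $(T,\mu)$ put $k=\Lambda\lceil(\mu/s_1)^{1/(d+3)}\rceil$. The dictionary $\mathcal D(g)$ consists of the corresponding densities $\bar b_{T,k,\nu}$ with $\|\nu\|_\infty\le\Lambda k$.

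   (b) Let $I$ index the observations at which some member of $\mathcal D(g)$ is positive. Find a mixture $p$ of $\mathcal D(g)$, positive at these observations, with
   $$\sum_{i\in I}\Big(\frac{q(Y_i)}{p(Y_i)}-1\Big)\le2\qquad\text{for all }q\in\mathcal D(g).\tag{3}$$

   (c) Set $g\leftarrow\mathrm{Trim}_{H^2}(p)$.

3. *Smooth.* Set $\hat g=g$ and build its atlas at threshold $s_2$. With $k_j=\lceil\mu_j^{1/(d+2)}\delta^{-1/2}\rceil$, compute $\hat p=\sum_jS_{T_j,k_j}(\chi_j\widehat P)$.

4. *Trim.* Set $\hat f=\mathrm{Trim}_{\|\cdot\|_1}(\hat p)$. Return $\hat g$ and $\hat f$ in the original coordinates.

---

**Optimization.** We count operations on real numbers. The linear programs involve only grid data with $O_d(\log n)$ bits.

- Trimming involves $O_d(n^4)$ points, and each update kills at least one. Integrating a hat over a cube takes $O_d(1)$ operations.
- For a tent, linear optimization over $M_g(z)$ is a linear program. Hence $O(d^2\log d)$ such programs give a matrix $B$ with columns in $M_g(z)$ and $M_g(z)\subset2B\square$ [3]. Then $A=B/(30d)$ satisfies (2).
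- The dictionary has $N\le n$ members, by (10) below. The exact mixture MLE satisfies (3) with right side $0$. Mixing its weights with uniform weights shows that right side $1$ is feasible with all weights at least $1/(2nN)$. On that domain the maximum over $q$ in (3) is convex and $\mathrm{poly}(n)$-Lipschitz in the weights, so projected subgradient descent finds $p$.

The total cost is $C_dn^{O(1)}$, with an absolute exponent. As in [4], an output density is represented by its tent. The sum $\tau^d\sum_zv(z)$ gives its normalizing constant to within $O_d(n^{-2/(d+1)})$, which suffices for the masses $\mu$.

## 3 Statistical Guarantees of the Trimmed Tent Estimator

Fix a comparison density $f\in\mathcal F_d$. We will show that Step 1 puts it in the following position.

**(C-3)** $f(x)\lesssim e^{-c|x|}$ everywhere, and $f\gtrsim1$ on a ball $B(x_0,2r_0)$ with $|x_0|\lesssim1$ and $r_0\asymp1$.

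Call $g\in\mathcal F_d$ *tame* if $g\le2L$ and $g(\Omega^c)\le1/n$. Under (C-3), $f$ is tame and $f\le L$. Define
$$\rho_n=\begin{cases}s_1^{3/5},&d=2,\\ s_1^{1/2}\log n,&d=3,\\ s_1^{2/(d+1)},&d\ge4.\end{cases}$$
In all cases $s_1^{2/(d+1)}\le\rho_n\lesssim\delta$.

The analysis rests on four lemmas. The first says that trimming restores log-concavity at the cost of a factor $O(d)$.

**Lemma 1.** *For either loss $D$, the density $g=\mathrm{Trim}_D(p)$ is tame. Under (C-3),*
$$D(g,f)\le c_1d\,D(p,f)+Cn^{-2/(d+1)}.$$

The second says that the mixture fit is robust. Robustness of maximum likelihood over convex models is known [7]. We need a version for corrupted data and data-dependent dictionaries.

**Lemma 2.** *With probability at least $1-1/(3n)$, the following holds for all tame $g$, all mixtures $p,q$ of $\mathcal D(g)$ such that $p$ satisfies (3), and all $f$:*
$$H^2(p,f)\le c_2\big(H^2(P,f)+\varepsilon+H^2(q,f)\big)+C\rho_n .$$
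*Here $C$ may depend on $\Lambda$, but $c_2$ does not.*

The third lemma is the main geometric step. The dictionary built from $g$ approximates $f$ much better than $g$ does, even when $f$ has mass outside the support of $g$. This gain pays for the loss in Lemma 1.

**Lemma 3.** *For every $\gamma>0$ there are $\Lambda$ and $C$, depending on $d$ and $\gamma$, with the following property. Under (C-3), for every tame $g$ some mixture $q$ of $\mathcal D(g)$ satisfies*
$$H^2(q,f)\le\gamma H^2(g,f)+C\rho_n .$$

The last lemma shows that the smoothing step depends only on the *squared* Hellinger error of $\hat g$.

**Lemma 4.** *With probability at least $1-1/(3n)$, for all $f\in\mathcal F_d$,*
$$\|\hat p-f\|_1\le\|P-f\|_1+2\varepsilon+5H^2(\hat g,f)+C\delta .$$

Together they give our main result.

**Theorem 1.** *Assume (C-1) and (C-2). Algorithm 1 runs in time $C_dn^{O(1)}$ and returns $\hat f,\hat g\in\mathcal F_d$. For every $f\in\mathcal F_d$, with probability at least $1-1/n$,*
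$$\|\hat f-f\|_1\le c_0d^2\big(\|P-f\|_1+\varepsilon\big)+Cn^{-2/(d+4)},\tag{4}$$
$$H^2(\hat g,f)\le c_0d\,\big(H^2(P,f)+\varepsilon\big)+C\rho_n .\tag{5}$$

The theorem makes no assumption on the location, scale or support of $f$, and $P$ need not have a density. All proofs are in the Appendix. The first consequence is an efficient agnostic learner.

**Corollary 1.** *Let $\mathrm{OPT}=\inf_{f\in\mathcal F_d}\|P-f\|_1$ and $0<\alpha<1$. From $n=O_d(\alpha^{-(d+4)/2})$ samples of $P$, in time polynomial in $n$, one can find $\hat f\in\mathcal F_d$ such that, with probability at least $0.99$,*
$$\|\hat f-P\|_1\le(c_0d^2+1)\,\mathrm{OPT}+\alpha.$$

For fixed $d$, neither the contamination term nor the sampling term in (4) can be improved.

**Corollary 2.** *Suppose that $P=f\in\mathcal F_d$ and $0\le\varepsilon\le1$. The minimax risk over all estimators satisfies*
$$\inf_{\tilde f}\ \sup_{f,\ \mathrm{adversary}}\mathbb E\|\tilde f-f\|_1\asymp\varepsilon+n^{-2/(d+4)},$$
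*and $\hat f$ attains this rate.*

For $d\ge3$, the term $\rho_n$ in (5) matches the lower bound $n^{-2/(d+1)}$ of [17] up to logarithms. For $d=2$ it does not, although (4) remains optimal there. We do not claim that the factors $d$ and $d^2$ are necessary: estimators based on exhaustive search achieve absolute constants [7, 14]. We have not optimized $C_d$ or the exponent of the running time.

# Appendix

## A Useful lemmas

We use the following published results.

**Lemma 5.**

(a) [17, 21] *If $f\in\mathcal F_d$ has mean zero and identity covariance, then $f(x)\lesssim e^{-c|x|}$ for all $x$, and $f\gtrsim1$ on $B(0,1/9)$.*

(b) [5, 6] *If $E$ is a convex body of volume $V$, then for all $t>0$,*
$$\operatorname{vol}\big\{x\in E:\operatorname{vol}\big((E-x)\cap(x-E)\big)\le tV\big\}\lesssim t^{2/(d+1)}V.$$

(c) (Warren; see [16].) *Any $m$ polynomials of degree at most $r\ge1$ in $W$ real variables realize at most $(8emr)^W$ sign patterns in $\{-,0,+\}^m$.*

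(d) (Vapnik and Chervonenkis; see [10].) *Suppose a class of sets has at most $\Pi$ traces on any $2n$ points, and put $r=\log(24n\Pi)/n$. With probability at least $1-1/(3n)$, every set $E$ in the class satisfies*
$$|P_n(E)-P(E)|\le c_3\big(\sqrt{rP(E)}+r\big).$$

We also need three elementary facts. First, if $v$ is log-concave, $0\le v\le y$ and $0<r\le R$, then
$$\int_{R\square}\ \sup_{\|w\|_\infty\le r}|v(x+w)-v(x)|\,dx\lesssim y\,rR^{d-1}.\tag{6}$$
Indeed, the points of $R\square$ within distance $r$ of the boundary of a convex set have volume $\lesssim rR^{d-1}$. Integrating this over the superlevel sets of $v$ gives (6).

Second, pointwise,
$$f\le2g+2(\sqrt f-\sqrt g)^2.\tag{7}$$

Third, for a density $f$, a function $v\ge0$ with $0<\int v<\infty$, and either loss,
$$D\big(v/\textstyle\int v,\ f\big)\le4D(v,f).\tag{8}$$
This holds because normalizing a vector at most doubles its distance to a unit vector. Apply this to $v$ in $L^1$ or to $\sqrt v$ in $L^2$.

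**Lemma 6.** *Let $g\in\mathcal F_d$, let $x$ be in the interior of its support, and put $M=M_g(x)$.*

(a) *For $0\le\theta\le1$, we have $|\log g-\log g(x)|\le\theta$ on $x+\theta M$. In particular $m_g(x)\le e$.*

(b) *If $x'\in x+M/6$, then $M/3\subset M_g(x')\subset3M$.*

(c) *$g(\{m_g\le t\})\lesssim t^{2/(d+1)}$ for all $t>0$.*

*Proof.* (a) The lower bound follows from concavity. The upper bound then follows from $g(x+y)g(x-y)\le g(x)^2$.

(b) Suppose first that $x'\in x+M/2$. By (a), $\log g\ge\log g(x')-3/2$ on $x'+M/2$, so concavity gives $M/3\subset M_g(x')$. If $x'\in x+M/6$, it follows that $x\in x'+M_g(x')/2$, and we may exchange $x$ and $x'$.

(c) The claim is affine invariant, so assume $\max g=1$. For $k\ge0$, let $E_k=\{g\ge e^{-k-2}\}$ have volume $V_k$. This set lies in the $(k+2)$-fold dilate of $\{g\ge1/e\}$ about a mode, so $V_k\le e(k+2)^d$. If $e^{-k-1}<g(x)\le e^{-k}$, concavity gives
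$$\tfrac12\big((E_k-x)\cap(x-E_k)\big)\subset M_g(x).$$
By Lemma 5(b),
$$g(\{m_g\le t\})\lesssim\sum_ke^{-k}V_k\Big(\frac{te^k}{V_k}\Big)^{\frac2{d+1}}=t^{\frac2{d+1}}\sum_k(e^{-k}V_k)^{\frac{d-1}{d+1}}\lesssim t^{\frac2{d+1}}.\qquad\blacksquare$$

**Lemma 7.** *The atlas of a tame $g$ at a threshold $s\in[1/n,1]$ has the following properties.*

(a) *We have $g\asymp g(z_j)$ on $T_j(5\square)$, and each point lies in $O_d(1)$ of these sets. The first two derivatives of $\chi_j\circ T_j$ are $O_d(1)$.*

(b) *The mass of $g$ outside $\bigcup_jT_j(2\square)$ is $\lesssim s^{2/(d+1)}$.*

(c) *For fixed $0<\theta\le1$,*
$$\sum_j\mu_j^{1-\theta}\lesssim\begin{cases}1,&\theta<2/(d+1),\\ \log n,&\theta=2/(d+1),\\ s^{2/(d+1)-\theta},&\theta>2/(d+1).\end{cases}$$

*Proof.* (a) By (2), $T_j(5\square)\subset z_j+M_g(z_j)/6$, so Lemma 6(a) gives the first claim.

Consider the charts for which $T_j(5\square)$ contains a given point $y$. By Lemma 6(b), their centers lie in $y+M_g(y)/2$. For two of them with $i<j$,
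$$z_j-z_i\notin A_i\square\supset M_g(y)/(180d).$$
A volume comparison bounds their number. For any two of them we also have $\|A_i^{-1}A_j\|\lesssim1$. The product rule now bounds the derivatives of $\chi_j\circ T_j$.

(b) Put $a=270d$. Discard the points $x$ that lie outside $\Omega$, those with $m_g(x)\le Cs$, and those with
$$\sup_{\|w\|_\infty\le a\tau}|g(x+w)-g(x)|\ge g(x)/2.$$
By tameness, Lemma 6(c) and (6), the discarded mass is
$$\lesssim1/n+s^{2/(d+1)}+\tau L^d\lesssim s^{2/(d+1)}.$$
For a remaining $x$ we have $a\tau\square\subset M_g(x)$. Hence the nearest $z\in Z$ satisfies $x-z\in M_g(x)/(2a)$. Its mass is at least $s$ if $C$ is large. Therefore $z\in T_j(\square)$ for some kept chart, possibly its own. Two applications of Lemma 6(b) give
$$x-z\in\tfrac9{2a}M_g(z_j)\subset A_j\square,$$
so $x\in T_j(2\square)$.

(c) We have $\mu_j\asymp g(T_j(\square))$, and $m_g\asymp\mu_j$ on $T_j(\square)$. By (a) and Lemma 6(c), $\sum_{j:\mu_j\le t}\mu_j\lesssim t^{2/(d+1)}$. Now sum over dyadic ranges of $\mu_j\in[s,1]$. ∎

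Taking $s=s_1$ and $\theta=3/(d+3)$ gives
$$\sum_j\mu_j(s_1/\mu_j)^{3/(d+3)}\lesssim\rho_n.\tag{9}$$
This remains true after adding one chart of mass $1$. Consequently, with a constant depending on $\Lambda$,
$$|\mathcal D(g)|\lesssim\sum_j(\mu_j/s_1)^{d/(d+3)}\lesssim\rho_n/s_1.\tag{10}$$

**Lemma 8.** *Let $T_j$ be a chart of such an atlas. Let $v$ be log-concave with $v\lesssim y$ on $T_j(4\square)$, and put $u=\chi_jv$. Let $S=S_{T,k}$, where $T^{-1}T_j$ and its inverse have bounded coefficients. With constants depending on these bounds:*

(a) *$\|Su-u\|_1\lesssim y|\det A_j|/k$.*

(b) *If also $v\gtrsim y$ on $T_j(4\square)$, then $\|Su-u\|_\infty\lesssim y/k$ and $\|Su-u\|_1\lesssim y|\det A_j|/k^2$.*

*Proof.* Take $y=1$ and work in the coordinates of $T$. Both $u$ and $Su$ are supported in a cube of bounded size. The hats satisfy $\sum_\nu b_\nu(x)=1$ and $\sum_\nu b_\nu(x)\,\nu/k=x$. Choose $\nu$ with probability $b_\nu(x)$ and then draw $X'$ from $\bar b_\nu$. This gives
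$$Su(x)=\mathbb E\,u(X'),\qquad\mathbb EX'=x,\qquad\|X'-x\|_\infty\le2/k.$$
Part (a) follows from (6), applied to $v\mathbf 1_{T_j(3\square)}$, and the Lipschitz bound on $\chi_j$.

In (b), $\log v$ is concave and bounded on $T_j(4\square)$, hence Lipschitz on $T_j(3.5\square)$. There $v$ is Lipschitz and its distributional Hessian is at most $CI$. Since $\chi_j\ge0$ has bounded first and second derivatives and vanishes outside $T_j(3\square)$, the function $u$ has the same two properties on all of $\mathbb R^d$.

The Lipschitz property gives the sup-norm bound. Jensen's inequality for the concave function $u-C|\cdot|^2$ gives $Su-u\lesssim k^{-2}$. Since $\int Su=\int u$,
$$\|Su-u\|_1=2\int(Su-u)_+\lesssim k^{-2}.\qquad\blacksquare$$

## B Proof of Lemma 1

Put $\xi=n^{-2/(d+1)}$. Let $u$ be the histogram with values $u_z$, extended by zero outside $\Omega$.

For a log-concave $w\le L$, define a step function $w^\circ$ that vanishes outside $\Omega$. On the cube of $z$, its value is the largest $e^{t_i}$, $i\ge0$, not exceeding $w(z)$. If $w$ has mass at most $1/n$ outside $\Omega$, then (6) gives
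$$\|w-w^\circ\|_1\lesssim\tau L^{d+1}+e^{-L}L^d+1/n\lesssim\xi.\tag{11}$$
Likewise, the histogram of $f$ is within $C\xi$ of $f$ in $L^1$. Passing to histograms increases neither loss, so
$$D(u,f),\ D(u,f^\circ)\le2D(p,f)+C\xi.\tag{12}$$

Say that $w$ *errs* on an inner point $(z,t)$ if $t>\log w(z)$, and on an outer point if $t\le\log w(z)$. Let $\mathrm{err}(w)$ be the total initial weight of these points. The sequence $i\mapsto\ell(u_z,e^{t_i})$ first decreases and then increases. Telescoping therefore gives
$$D(u,w^\circ)=D_0+\mathrm{err}(w),\qquad D_0=\tau^d\sum_z\min_i\ell(u_z,e^{t_i})\ge0.$$

Each update involves at most $d+2$ points. By concavity of $\log f$, the density $f$ errs on at least one of them. Hence the total weight removed is at most $(d+2)\,\mathrm{err}(f)$.

The final $v$ errs on no live point, so it errs only on points whose entire weight was removed. Thus $\mathrm{err}(v)\le(d+2)\,\mathrm{err}(f)$, and
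$$D(u,v^\circ)\le(d+2)D(u,f^\circ).$$
Since $v\le L$ and $v$ is supported in $\Omega$, (11) and (12) give
$$D(v,f)\le3\big[D(v,v^\circ)+D(v^\circ,u)+D(u,f)\big]\le6(d+3)D(p,f)+C\xi.$$

By (6), $\tau^d\sum_zv(z)$ is within $C\xi$ of $\int v$. If this sum is at least $2/3$, then $\int v\ge1/2$, the output is tame, and (8) finishes the proof. Otherwise $\int v\le3/4$, which forces $D(v,f)\ge1/60$. The output $g_0$ is then tame and satisfies $D(g_0,f)\le2\le120D(v,f)$. ∎

## C Proof of Lemma 2

Let $N\asymp\rho_n/s_1$ be the deterministic bound in (10). Consider all sets on which some linear combination of $N$ hats is positive. This class is affine invariant, so the coordinates chosen in Step 1 play no role.

We count its traces in two stages, as in [9]. A linear combination has $O_d(N)$ real parameters. On $2n$ given points, the polynomial pieces of all the hats are determined by the signs of $O_d(Nn)$ affine functions of the parameters. Once these signs are fixed, the value at each point is a polynomial of degree at most $d+1$ in the parameters. Two applications of Lemma 5(c) give $\log\Pi\lesssim N\log n$. We work on the event of Lemma 5(d) for this class.

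For mixtures $p,q$ of one dictionary, put $\psi=(q-p)/(q+p)\in[-1,1]$, with $0/0=0$. For $t\ge0$, the sets $\{\psi>t\}$ and $\{\psi<-t\}$ belong to the class. By Cauchy–Schwarz on $[1/n,1]$,
$$\int_0^1\sqrt{P(|\psi|>t)}\,dt\le\frac1n+\sqrt{P\psi^2\,\log n}.$$
Integrating Lemma 5(d) over $t$ gives
$$|P_n\psi-P\psi|\le\sqrt{r\,P\psi^2}+r,\qquad r=\frac{CN\log^2n}{n}\lesssim\rho_n.\tag{13}$$

Condition (3) extends to mixtures $q$ by linearity. We have $\psi\le(q/p-1)/2$ wherever $p>0$, and $\psi(Y_i)=0$ for $i\notin I$. Hence $\widehat P\psi\le1/n$, and by (C-2),
$$P_n\psi\le1/n+2\varepsilon.\tag{14}$$

Let $V=\int(q-p)^2/(q+p)\ge H^2(p,q)$ and $a=H^2(P,q)$. Then $\int q\psi=V/2$ and $\int q\psi^2\le V$. The triangle and Cauchy–Schwarz inequalities for square roots of densities give
$$\sqrt{P\psi^2}\le\sqrt V+\sqrt a,\qquad\Big|P\psi-\int q\psi\Big|\le\sqrt a\,(2\sqrt V+\sqrt a).$$
Combining these with (13) and (14),
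$$\frac V2\le\frac1n+2\varepsilon+a+r+\sqrt{ar}+(2\sqrt a+\sqrt r)\sqrt V.$$
Since $r\ge1/n$, this implies $V\le8\varepsilon+38a+18r$. Finally, use $H^2(p,f)\le2V+2H^2(q,f)$ and $a\le2H^2(P,f)+2H^2(q,f)$. ∎

## D Proof of Lemma 3

Consider a chart $(T,\mu)$ listed in Step 2(a), with linear part $A$. For $x$ in the interior of the support of $f$, call the chart *$\lambda$-near* $x$ if
$$T^{-1}x\in\lambda\square,\qquad\lambda^{-1}A\square\subset M_f(x)\subset\lambda A\square,\qquad m_f(x)\le\lambda\mu.$$
Let $E_\lambda$ be the set of such $x$ with no $\lambda$-near listed chart. By Lemma 6(a,b), there is $C_*=C_*(d)\ge1$ with the following property.

($*$) If $x'\in x+M_f(x)/6$, then a chart that is $\lambda$-near one of $x,x'$ is $C_*\lambda$-near the other.

**Step 1: the two geometries agree on most of the mass.** We show that for some $\lambda_0=\lambda_0(d)$,
$$E_{\lambda_0}\cap B(x_0,r_0)=\emptyset,\qquad f(E_{\lambda_0})\lesssim H^2(f,g)+\rho_n.\tag{15}$$
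For $x\in B(x_0,r_0)$, condition (C-3) and concavity place $M_f(x)$ between two balls with radii $\asymp1$. The identity chart is therefore $O_d(1)$-near $x$, which proves the first claim.

Call $x$ *$g$-stable* if it is in the interior of the support of $g$ and $f\ge g(x)/10$ on $x+M_g(x)/12$. Suppose an interior point $x$ is not $g$-stable, and pick $z\in x+M_g(x)/12$ with $f(z)<g(x)/10$. For every $y$, log-concavity gives $f<g(x)/10$ at one of $z\pm y$. So this inequality holds on at least half of $z+M_g(x)/12$. That set lies in $x+M_g(x)/6$, where $g\ge g(x)/e$. Therefore
$$g(x)\lesssim\frac1{\operatorname{vol}M_g(x)}\int_{x+M_g(x)/6}\big(\sqrt{f(y)}-\sqrt{g(y)}\big)^2\,dy.$$
For $y$ in this integral, Lemma 6(b) gives $x\in y+M_g(y)/2$ and $\operatorname{vol}M_g(x)\asymp\operatorname{vol}M_g(y)$. By Fubini, the points that are not $g$-stable have $g$-mass $\lesssim H^2(f,g)$.

Define *$f$-stable* by exchanging $f$ and $g$; the same bound then holds for $f$. By (7) and Lemma 7(b), outside a set of $f$-mass $\lesssim H^2(f,g)+\rho_n$, every point $x$ is stable in both senses and lies in $T_j(2\square)$ for some chart of $g$.

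For such an $x$, the values $f(x)$ and $g(x)$ are within a factor $10$ of each other. Thus $f\ge f(x)/100$ on $x+M_g(x)/12$, and concavity gives $M_g(x)/60\subset M_f(x)$. Symmetrically, $M_f(x)/60\subset M_g(x)$. By (2) and Lemma 6, the chart $T_j$ is $O_d(1)$-near $x$. This proves (15).

**Step 2: the exceptional set shrinks geometrically.** We show that for every integer $R\ge1$,
$$f\big(E_{\lambda_0C_*^R}\big)\le(1+c)^{-R}f(E_{\lambda_0}).\tag{16}$$
This is an isoperimetric estimate of the kind used for hit-and-run [20, 21]. We prove it along rays.

Fix a unit vector $\theta$, and put
$$\varphi(r)=\log f(x_0+r\theta),\qquad F(r)=r^{d-1}e^{\varphi(r)},\qquad G(r)=\int_r^\infty F.$$
Let $x=x_0+r\theta$ be an interior point of the support with $r\ge r_0$. Concavity and (C-3) give
$$\varphi(r+t)-\varphi(r)\le\varphi(t)-\varphi(0)\le C-ct\qquad(t\ge0),\tag{17}$$
$$\varphi(r-t)\ge\varphi(r)-Ct/r\qquad(0\le t\le r).\tag{18}$$
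Let $\sigma=\sup\{t\ge0:\varphi(r+t)\ge\varphi(r)-1\}$. By (17), $0<\sigma\lesssim1\lesssim r$. For $t>\sigma$, concavity gives $\varphi(r+t)\le\varphi(r)-t/\sigma$. Using (17) for $t\le\sigma$, we obtain
$$G(r)\lesssim\sigma F(r).$$

By (18), $c'\sigma\theta\in M_f(x)$ for a small constant $c'=c'(d)$. Put $r'=r-c'\sigma/6$. The segment of the ray between $r'$ and $r$ lies in $x+M_f(x)/6$, and $F\gtrsim F(r)$ on it. Hence
$$G(r')\ge(1+c)G(r).$$

Now let $x\in E_{\lambda_0C_*^R}$, and iterate the step $r\mapsto r'$ up to $R$ times. By ($*$), every point traversed belongs to $E_{\lambda_0}$. By (15) the path never enters $B(x_0,r_0)$, so all $R$ steps can be made. It follows that the point of the ray with $G$-value $(1+c)^RG(r)$ lies in $E_{\lambda_0}$.

Inside the support, $G$ is injective and carries $F(r)\,dr$ to Lebesgue measure. We have shown that the image of $E_{\lambda_0C_*^R}$, dilated by $(1+c)^R$, lies in the image of $E_{\lambda_0}$. This proves (16) on each ray, and we integrate over $\theta$.

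By (15) and (16), we can fix $\lambda=\lambda(d,\gamma)$ such that
$$f(E_\lambda)\le\tfrac\gamma8\big(H^2(f,g)+\rho_n\big).\tag{19}$$
For the rest of this proof, constants may depend on $\gamma$.

**Step 3: construction of the mixture.** Now let $(T_j,\mu_j,\chi_j)$ denote the atlas of $f$ at threshold $s_1$. Let $\mathcal J$ be the set of $j$ with $T_j(3\square)\not\subset E_\lambda$.

For $j\in\mathcal J$, property ($*$) provides a listed chart $(T,\mu)$ that is $C_*\lambda$-near $z_j$. Thus $T^{-1}T_j$ and its inverse have bounded coefficients, and $\mu_j\lesssim\mu$. Let $k\ge\Lambda$ be the resolution assigned to $T$ in Step 2(a). Choose $\Lambda=\Lambda(d,\gamma)$ so large that $T_j(4\square)\subset T(\Lambda\square)$, and that every hat $b_{T,k,\nu}$ whose support meets $T_j(3\square)$ is supported in $T_j(4\square)$.

Then $q_j=S_{T,k}(\chi_jf)$ is a nonnegative combination of members of $\mathcal D(g)$. It is supported in $T_j(4\square)$, where $f\asymp f(z_j)$. Multiplying the two bounds in Lemma 8(b),
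$$\int\frac{(q_j-\chi_jf)^2}{f}\lesssim\frac{\mu_j}{k^3}\lesssim\mu_j(s_1/\mu_j)^{3/(d+3)}.$$
Put $\tilde q=\sum_{j\in\mathcal J}q_j$ and $w=(1-\sum_{j\in\mathcal J}\chi_j)f$. Bounded overlap and (9) give
$$H^2(\tilde q+w,f)\le\int\frac1f\Big(\sum_{j\in\mathcal J}(q_j-\chi_jf)\Big)^2\lesssim\rho_n.$$
The cutoffs $\chi_j$ with $j\notin\mathcal J$ vanish outside $E_\lambda$. By Lemma 7(b),
$$H^2(\tilde q,\tilde q+w)\le\int w\le f(E_\lambda)+C\rho_n.$$
Thus $H^2(\tilde q,f)\le2f(E_\lambda)+C\rho_n$. By (8) and (19), $q=\tilde q/\int\tilde q$ satisfies the lemma. If $\tilde q=0$, any mixture $q$ works, because $H^2(q,f)\le2=2H^2(\tilde q,f)$. ∎

## E Proof of Lemma 4

Write $g=\hat g$, which is tame, and use the atlas from Step 3. Define
$$Q\pi=\sum_jS_{T_j,k_j}(\chi_j\pi).$$
Then $\hat p=Q\widehat P$, and $\|Q\pi\|_1\le\|\pi\|_1$ for every signed measure $\pi$.

Since $\mu_j\ge s_2$, we have $k_j\ge\delta^{-1/(2d+4)}$. Apply Lemma 7(c) with $\theta=1$ and with $\theta=2/(d+2)$. If $m$ is the number of charts, we get
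$$m\lesssim\delta^{-(d-1)/2},\qquad\sum_jk_j^d\lesssim\delta^{-d/2},\qquad\sum_j\mu_jk_j^{-2}\lesssim\delta.\tag{20}$$

**Sampling error.** For a set $\mathcal I$ of pairs $(j,\nu)$ with $\|\nu\|_\infty\le3k_j$, put
$$w_{\mathcal I}=\sum_{(j,\nu)\in\mathcal I}\chi_j\,b_{T_j,k_j,\nu}\in[0,1].$$
Then
$$\|Q(P_n-P)\|_1\le\sum_{j,\nu}\big|(P_n-P)(\chi_jb_{T_j,k_j,\nu})\big|\le2\sup_{\mathcal I,t}\big|(P_n-P)(\{w_{\mathcal I}>t\})\big|.$$
The atlas depends on the data, so we bound the right side uniformly over all affine maps and resolutions satisfying the first two bounds in (20). This class of sets is affine invariant.

There are at most $\exp(C\delta^{-d/2})$ choices of $m$, the $k_j$ and $\mathcal I$. For each choice, the remaining $O_d(m)$ real parameters are $t$ and the coefficients of the $T_j^{-1}$. On $2n$ points, the polynomial pieces of all hats and cutoffs are determined by the signs of $n^{O_d(1)}$ affine functions of these parameters. Given those signs, each value of $w_{\mathcal I}-t$ is a polynomial of degree $O_d(m)$. Two applications of Lemma 5(c) give
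$$\log\Pi\lesssim\delta^{-d/2}+\delta^{-(d-1)/2}\log n\lesssim\delta^{-d/2}=n\delta^2.$$
By Lemma 5(d), with probability at least $1-1/(3n)$,
$$\|Q(P_n-P)\|_1\lesssim\delta.\tag{21}$$

**Bias.** The function $f'=\min(f,2g)$ is log-concave, and (7) gives $\|f-f'\|_1\le2H^2(f,g)$. Call chart $j$ *regular* if $f\ge g(z_j)/10$ on $T_j(4\square)$.

For a regular chart, $f'\asymp g(z_j)$ on $T_j(4\square)$, so Lemma 8(b) applies to $\chi_jf'$. For any other chart we still have $f'\lesssim g(z_j)$ there, so Lemma 8(a) applies.

If chart $j$ is irregular, choose $z\in T_j(4\square)$ with $f(z)<g(z_j)/10$. As in Appendix D, the same inequality holds on at least half of $z+A_j\square\subset T_j(5\square)$. On that set $g\ge g(z_j)/e$, so
$$\int_{T_j(5\square)}(\sqrt f-\sqrt g)^2\gtrsim\mu_j.$$
By bounded overlap, the irregular charts have total mass $\lesssim H^2(f,g)$.

Finally, $f'\le2g$ and Lemma 7(b) give $\int(1-\sum_j\chi_j)f'\lesssim s_2^{2/(d+1)}=\delta$. Altogether,
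$$\|Qf'-f'\|_1\le C\delta+C\sum_j\frac{\mu_j}{k_j^2}+C\delta^{1/(2d+4)}H^2(f,g)\le C'\delta+H^2(f,g),\tag{22}$$
where the last step uses (20) and the assumption that $n$ is large.

Since $Q$ is a contraction,
$$\|\hat p-f\|_1\le\|\widehat P-P_n\|_1+\|Q(P_n-P)\|_1+\|P-f\|_1+2\|f-f'\|_1+\|Qf'-f'\|_1.$$
The first term is at most $2\varepsilon$. The lemma follows from (21) and (22). ∎

## F Proof of Theorem 1

The running time was established in Section 2.1. Put $\omega=H^2(P,f)+\varepsilon$. Both losses are at most $2$, and $\omega\le\|P-f\|_1+\varepsilon$. So for large $c_0$, both bounds are trivial unless
$$\omega\le\frac1{200(d+1)},$$
which we now assume.

**The coordinates.** The selection rule in Step 1 is affine invariant, so to analyze it we may assume that $f$ has mean zero and identity covariance.

Call a $(d+1)$-tuple *good* if its affine map is invertible and both the map and its inverse have coefficients bounded by $K'$. By the envelope in Lemma 5(a), we can choose $K'=K'(d)$ so that a tuple drawn from $f^{\otimes(d+1)}$ fails to be good with probability at most $1/200$. Also,
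$$H^2\big(P^{\otimes(d+1)},f^{\otimes(d+1)}\big)\le(d+1)H^2(P,f)\le1/200.$$
By (7), a tuple drawn from $P^{\otimes(d+1)}$ fails to be good with probability at most $1/50$.

The random indices in Step 1 are independent of the data and of the adversary. The uncorrupted tuples at these indices are therefore i.i.d. from $P^{\otimes(d+1)}$. Given the corruption, the number of drawn indices that were corrupted is hypergeometric with mean at most $L/200$. By Chernoff bounds, with probability at least $1-1/(3n)$, at least $3L/5$ groups are both uncorrupted and good.

Choose $K$ so that any two good maps are close. Then a qualifying $U$ exists, and every qualifying $U$ is close to a good map. Hence $U$ and $U^{-1}$ have coefficients $O_d(1)$. By Lemma 5(a), condition (C-3) holds in the new coordinates. Neither loss changes under this transformation.

We work on this event and those of Lemmas 2 and 4. Together they have probability at least $1-1/n$.

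**The Hellinger bound.** Choose $\Lambda$ from Lemma 3 with $\gamma=1/(2c_1c_2d)$. Let $\eta_t$ be the value of $H^2(g,f)$ after $t$ rounds of Step 2. Every iterate is tame, so Lemmas 1–3 give
$$\eta_{t+1}\le c_1c_2d\,(\omega+\gamma\eta_t)+C\rho_n=\tfrac12\eta_t+c_1c_2d\,\omega+C\rho_n.$$
Since $\eta_0\le2$, after $\lceil\log_2n\rceil$ rounds we have
$$H^2(\hat g,f)\le2c_1c_2d\,\omega+2C\rho_n+2/n.$$
This proves (5).

**The total variation bound.** Insert this estimate into Lemma 4, using $\omega\le\|P-f\|_1+\varepsilon$ and $\rho_n\lesssim\delta$:
$$\|\hat p-f\|_1\le(2+10c_1c_2d)\big(\|P-f\|_1+\varepsilon\big)+C\delta.$$
Lemma 1 with the $L^1$ loss now gives (4). ∎

## G Proof of Corollary 1

Apply (4) with $\varepsilon=0$ to a density $f$ with $\|P-f\|_1\le\mathrm{OPT}+1/n$. The triangle inequality gives
$$\|\hat f-P\|_1\le(c_0d^2+1)\,\mathrm{OPT}+Cn^{-2/(d+4)}.$$
Take $n$ to be a large enough multiple of $\alpha^{-(d+4)/2}$. ∎

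## H Proof of Corollary 2

The upper bound follows from (4), since the failure event contributes at most $2/n$ to the risk. Both lower bounds are standard, and the rate for clean data appears in [18]. We include the short arguments.

**Sampling term.** Let $1/h=\lceil n^{1/(d+4)}\rceil$. Divide $[0,1]^d$ into cubes of side $h$ with lower corners $a_j$. Let $\phi$ be the standard Gaussian density, and let $w\ne0$ be smooth, compactly supported in $(0,1)^d$, with integral zero. For signs $\sigma_j$, put
$$f_\sigma(x)=\phi(x)+ch^2\sum_j\sigma_j\,w\big((x-a_j)/h\big).$$
The perturbation has $C^2$ norm $O_d(c)$, so $f_\sigma\in\mathcal F_d$ for small $c$. Changing one sign moves $f_\sigma$ by $\asymp ch^{d+2}$ in $L^1$ and by $\lesssim c^2h^{d+4}\le c^2/n$ in $H^2$. Assouad's lemma gives a risk $\gtrsim h^2\asymp n^{-2/(d+4)}$.

**Contamination term.** Take uniform densities on two translates of the unit cube at $L^1$ distance $\varepsilon/2$. Their samples can be coupled so that each pair differs with probability $\varepsilon/4$. By Markov's inequality, with probability at least $3/4$ the samples differ in at most $\varepsilon n$ places, and the adversary can turn one into the other. The two laws of the observed data are then within total variation distance $1/4$. Le Cam's two-point bound gives a risk $\gtrsim\varepsilon$. ∎
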